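# Approximating the Minimum Delay of Distributed Edge Computing for Arbitrary Task Graphs on a Shared Wireless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed edge computing (DEC) shortens a computation by spreading it over nearby devices, whose messages then compete for one wireless channel. Gong studied the resulting delay for a single parallel stage and left other algorithm structures open. We treat arbitrary acyclic task graphs with arbitrary computation and communication workloads, and choose the devices, the allocation and the schedule jointly. We assume that delays are known, one transmission takes place at a time, links are reciprocal and can relay, and each computation runs on one device.

We give a randomized polynomial-time $O(M^2\log^8 n)$-approximation. Here $n$ bounds the numbers of computations and devices, and $M$ counts classes of devices that are alike both in computing and in their distances to each class. For devices around one access point, with arbitrary computation rates and link rates, we obtain the ratio $O(\log^{10}n\,\log^2 2\rho)$, where $\rho$ is the ratio of the largest computation rate to the smallest. Unless NP has randomized quasi-polynomial algorithms, a polynomial dependence on $M$ and on $\log\rho$ is necessary. Under the same assumption, a second level of access points makes the problem hard to approximate within $2^{(\log n)^{1-\varepsilon}}$.

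## I. Introduction

Applications such as inference and rendering consist of many computations that pass data to one another. Running them on several edge devices saves computing time. However, every dependency that crosses devices becomes a transmission, and nearby transmissions cannot overlap.

Gong [1] formulated this trade-off for an algorithm described by a directed acyclic graph, devices with diverse computation rates, and links with diverse rates under complete interference. The results in [1] concern one parallel stage of divisible work. Indivisible workloads, serial structures, and combinations of serial and parallel structures are listed there as future work.

In this paper, we take up the problem for every acyclic graph. The difficulty is that an allocation must cut little data and must also balance the load *at each moment*. Balancing total loads is not enough, since an evenly divided graph may keep only one device busy at a time. Which moments matter depends on the schedule, which in turn depends on the allocation.

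We address this with a linear program that places two metrics on the computations. One describes how far apart they run in the network, and the other how far apart they run in time. A capacity constraint limits the work that is close in both. We round the first metric by a branching random walk on the devices, and the second by a random perturbation of time.

Our contributions are the following.

- For reciprocal networks with relaying and $M$ classes of nodes (Definition 1), we approximate the minimum delay of any task graph within $O(M^2\log^8 n)$. The algorithm also approximates the whole trade-off between computing time and channel time, losing only $O(M^2\log n)$ in the latter (Theorem 1).

- For one access point with arbitrary computation and link rates, we obtain the ratio $O(\log^{10}n\,\log^2 2\rho)$ (Theorem 2). This is polylogarithmic when $\rho$ is polynomially bounded, whatever the link rates are. It extends to graphs containing any number of the divisible stages of [1] (Corollary 1).

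- Assuming that NP has no randomized quasi-polynomial algorithms, we show that the polynomial dependence on $M$ and on $\log\rho$ cannot be avoided. Under the same assumption, trees of depth two with unrestricted link rates admit no polylogarithmic ratio (Theorem 3).

Section II discusses earlier work, and Section III gives the model. Section IV presents the algorithms, and Section V the lower bounds. Section VI concludes. All proofs are in the appendix.

## II. Related Work

**Edge computing.** Approximation schemes are known for offloading tree-like task graphs when tasks do not contend for resources [2]. For general graphs, channel contention has mainly been handled by heuristics [3]. We know of no earlier polylogarithmic guarantee for arbitrary graphs and communication workloads under contention, even with identical devices and links.

**Distributed computing.** Papadimitriou and Ullman [4] introduced the trade-off between time and total communication for a task graph, and Afrati et al. [5] studied its complexity. Polylogarithmic approximations are known when transmissions do not interfere and their delays are uniform [6], [7]. They are also known for unit jobs with delays that are sums of job and machine terms [8]. These models do not allow an arbitrary workload on each edge.

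Davies et al. [9] showed that arbitrary edge delays can encode unique-machine precedence scheduling, in which every job has a prescribed machine (see also [11]). Their reduction uses only messages that are free or prohibitively long, so it applies to our model with $M=1$. Together with [10], it gives $(\log n)^{1-\varepsilon}$ hardness for non-preemptive policies, under a quasi-polynomial assumption on NP. Our scheduling step must therefore handle that problem. In particular, Theorem 1 is incompatible with the polynomial hardness conjectured for it in [9], unless NP = RP. Our main subject is the allocation, which that problem takes as given.

**Metric methods.** Minimizing channel time alone is metric labeling [12]. Naor and Schwartz [13] added a bound on the total size of each label, whereas we need bounds at all times and time scales. Our capacity constraints are spreading constraints in the sense of [14]. Grouping nodes into classes follows [17] and [8]. The scheduling step adapts Feige's rounding for graph bandwidth [15] and Rao's distance-to-boundary embedding [16].

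## III. System Model and Problem Formulation

**Distributed algorithm.** The algorithm is a directed acyclic graph $G=(V,E)$. A vertex is a computation. An edge $e=(u,v)$ is a communication with workload $c_e\ge0$. It can start once $u$ has finished, and $v$ can start once all its incoming communications have finished. Each computation is executed once, on one node, and each communication is sent separately.

**Computing device.** There is a set $\mathcal N$ of $N\ge2$ nodes, each working on one computation at a time. Computation $v$ takes time $p_v(i)\in[0,\infty]$ on node $i$, and this is finite for at least one $i$. The model of [1] has $p_v(i)=w_v/r_i$, with workload $w_v$ and computation rate $r_i$. Infinite values can tie a computation to the end device. We put $n=\max\{|V|,N\}$ and $L=\lceil\log_2 n\rceil$.

**Edge network.** Only one transmission takes place at a time. Sending one unit of data from $i$ to $i'$ occupies the channel for time $D(i,i')$. Links are reciprocal and messages may be relayed, so $D$ is a metric. We write $B(i,R)$ for the set of nodes within distance $R$ of $i$. An allocation $\phi:V\to\mathcal N$ has *channel time*
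$$C(\phi)=\sum_{e=(u,v)\in E}c_e\,D(\phi(u),\phi(v)).$$

**Definition 1 (Node classes).** A partition of $\mathcal N$ into classes $\mathcal N_1,\dots,\mathcal N_M$ is *regular* if, for $i\in\mathcal N_k$, the numbers
$$p_{vk}=p_v(i),\qquad m_{kl}(R)=|B(i,R)\cap\mathcal N_l|$$
do not depend on the choice of $i$, for all $v$, $k$, $l$ and $R$. We put $N_k=|\mathcal N_k|$.

The coarsest regular partition is found in polynomial time by repeatedly splitting classes whose members disagree. Identical nodes on a clique, ring, torus or hypercube have $M=1$. Identical cells attached to a common hub, each with devices of $M$ kinds, have at most $M$ classes.

**Algorithm delay.** A policy consists of an allocation and a schedule of all computations and communications. Its delay is the time at which the last computation finishes. Node selection is part of the allocation, since an unused node costs nothing.

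**Definition 2 (Minimum delay problem).** Given the algorithm and the network, find a policy of minimum delay.

Our policies are non-preemptive, but we compare them with the best policy that may preempt.

## IV. Computation Allocation and Scheduling for Minimizing Algorithm Delay

### A. Structural Properties

Call a pair $(T,C)$ *achievable* if some allocation has channel time at most $C$ and could finish by time $T$ if communications were instantaneous.

A *batch schedule* is an ordered partition of $V$ in which every edge goes to a strictly later batch. Its *length* is the sum, over the batches, of the largest computing time that any node has in the batch.

**Lemma 1.** *If a policy has delay $\Theta$, then $(\Theta,\Theta)$ is achievable. An allocation $\phi$ with a batch schedule of length $T$ gives a non-preemptive policy of delay at most $T+C(\phi)$.*

Thus complete interference turns all communications into a single linear budget. This is what lets us handle arbitrary edge workloads.

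Let $\delta(k,l)$ be the least distance between a node of class $k$ and a node of class $l$. By regularity, every node of class $k$ has a node of class $l$ at this distance, so $\delta$ is a metric. For $R\ge\delta(k,l)$, an *$R$-jump* from $i\in\mathcal N_k$ to class $l$ moves to a uniformly random node of $B(i,R)\cap\mathcal N_l$.

**Lemma 2.** *(a) If a measure on $\mathcal N_k$ has all point masses at most $s/N_k$, then after an $R$-jump to class $l$ all point masses are at most $s/N_l$.*

*(b) For all classes $k,l,l'$ and all $R\ge0$,*
$$\frac{m_{ll'}\big(R+\delta(l,k)+\delta(k,l')\big)}{N_{l'}}\ge\frac{m_{kk}(R)}{N_k}.$$

Part (a) says that a jump never increases the largest density relative to the uniform distribution. We can therefore compose many jumps without accumulating a loss.

### B. Linear Relaxation

Fix an achievable pair $(T,C)$ with $T>0$, and scale computing times so that $T=1$. The *time scales* are $\Lambda=\{2^{-L},\dots,\frac12,1\}$.

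Let $D_{\min}$ and $D_{\max}$ be the smallest and largest distances between distinct nodes. The *levels* are the integers $j_0\le j\le j_1$, where $j_0$ is the largest integer with $2^{j_0+1}<D_{\min}$ and $j_1$ is the smallest with $2^{j_1}\ge8MD_{\max}$.

Join classes $k$ and $l$ when $\delta(k,l)\le2^j$, and call the connected components the *groups* $\mathcal S_j$ of level $j$. Groups are nested, are singletons at level $j_0$, and form one set at level $j_1$. Put $\mu_{kj}=m_{kk}(2^{j+1})$, so that $\mu_{kj_0}=1$.

The variables are:

- a probability distribution $(x_{vk})_k$ for each $v$, supported on classes with $p_{vk}<\infty$;
- the fractional computing time $q_v=\sum_kp_{vk}x_{vk}\le1$, and a time $t_v\in[0,1]$;
- two pseudometrics on $V$, a time distance $d\le1$ and a network distance $y\le D_{\max}$.

Terms with $p_{vk}=\infty$ are omitted throughout. Write $x_v(S)=\sum_{k\in S}x_{vk}$ and $[a]^+=\max\{a,0\}$. The constraints are
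$$t_v-t_u\ge\max\{d(u,v),\,q_v/2\}\qquad\text{for }(u,v)\in E,\tag{1}$$
$$\sum_{e=(u,v)\in E}c_e\,y(u,v)\le C,\tag{2}$$
$$\sum_j2^j\sum_{S\in\mathcal S_j}|x_u(S)-x_v(S)|\le4y(u,v)\qquad\text{for }u,v\in V,\tag{3}$$
and, for every class $k$, level $j$, $u,u'\in V$ and $\sigma=16M\lambda$ with $\lambda\in\Lambda$,
$$\sum_vp_{vk}\left[x_{vk}-\frac{y(u',v)}{2^j}-\frac{d(u,v)+q_v}{\sigma}\right]^+\le3\sigma\mu_{kj}.\tag{4}$$
With auxiliary variables, this is a linear program of polynomial size.

**Proposition 1.** *If $(1,C)$ is achievable, the linear program is feasible.*

Constraint (4) couples allocation and scheduling. Computations that run near $u'$ in the network and near $u$ in time have only a few nodes and a short interval available to them.

### C. Computation Allocation

We use the following theorem [18].

**(F1)** For a pseudometric $y$ on at most $n$ points, one can sample in polynomial time an ultrametric $\tilde y\ge y$ with $\mathbb E\,\tilde y(u,v)=O(\log n)\,y(u,v)$ for all $u,v$.

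Our ultrametrics may vanish on distinct points. Capping $\tilde y$ at $D_{\max}$ preserves these properties, and we do so.

**Algorithm 1: Find the allocation.**

1. Draw $\theta$ uniformly from $[\frac1{2M},\frac1M]$. A group $S$ *passes* for $v$ if $x_v(S)\ge\theta|S|$. Starting at the top group, repeatedly move to the first passing child, in a fixed order common to all $v$. Let $k(v)$ be the class reached.
2. Put $\delta^*(u,v)=0$ if $k(u)=k(v)$. Otherwise put $\delta^*(u,v)=2^j$, for the least level $j$ at which $k(u)$ and $k(v)$ share a group.
3. Sample $\tilde y$, and form the ultrametric $\eta=\max\{8M\tilde y,\delta^*\}$. The *pieces* of level $j$ are the equivalence classes of the relation $\eta\le2^j$. They form a tree with root $V$. For each piece $P$, let $k(P)$ be the class of one of its members.
4. Give the root any *anchor* node in class $k(V)$. For each piece $P$ of level $j>j_0$ and each child $P'$, obtain the anchor of $P'$ by an independent $(2M2^j)$-jump from the anchor of $P$ to class $k(P')$.
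5. Let $\phi(v)$ be the anchor of the level-$j_0$ piece that contains $v$.

Define $W(u,\lambda)=\{v:d(u,v)\le\lambda,\ q_v\le\lambda\}$.

**Proposition 2.** *With probability at least $3/4$, Algorithm 1 returns an allocation with $C(\phi)=O(M^2\log n)\,C$ such that, for some $\gamma=O(M^2\log^2n)$,*
$$\sum_{v\in W(u,\lambda):\ \phi(v)=i}p_v(i)\le\gamma\lambda\qquad\text{for all }i\in\mathcal N,\ u\in V,\ \lambda\in\Lambda.\tag{5}$$

Two computations that exchange much data are likely to share most of their walk, so they end up close together. Property (5) says that no node receives too much work from any neighborhood in time, although no schedule has been chosen yet.

### D. Scheduling Order

We use padded decompositions [19].

**(F2)** There is $\beta=O(\log n)$, $\beta\ge1$, with the following property. For a pseudometric on at most $n$ points and any $\Delta>0$, one can sample in polynomial time a partition into clusters of diameter at most $\Delta$, in which each point is *padded* with probability at least $1/2$. A point is padded if its distance from all other clusters is at least $\Delta/\beta$.

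**Algorithm 2: Find the batches.**

1. For each $\Delta\in\Lambda$, sample $J=2L+3$ independent partitions of $(V,d)$ by (F2). There are $H=J(L+1)$ partitions in all.
2. For each cluster $F$ of each partition, draw an independent $\xi_F$ uniformly from $\{1,\dots,2^L\}/2^L$. Put
$$f(v)=\frac1H\sum_{F\ni v}\xi_F\min\{1,\,d(v,V\setminus F)\},$$
where the distance to the empty set is infinite.
3. Let $\pi:V\to\{1,\dots,|V|\}$ be a topological numbering, and put $g(v)=5t_v+f(v)+\pi(v)/n$.
4. Let $\lambda_v$ be the least element of $\Lambda$ that is at least $q_v$. Put $b_v=\lambda_v\lfloor g(v)/\lambda_v\rfloor$. Computations with equal $b_v$ form a batch, and batches run in increasing order of $b_v$.

**Proposition 3.** *If $\phi$ satisfies (5), then Algorithm 2 returns a batch schedule, and its length is $O(\gamma\log^6n)$ with probability at least $3/4$.*

The perturbation $f$ varies too slowly to reverse a precedence constraint. It still separates computations that have similar values of $t$ but are far apart in $d$. Combining the propositions gives our main result.

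**Theorem 1.** *Consider any task graph on a network with a regular partition into $M$ classes. Given an achievable pair $(T,C)$ with $T>0$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, an allocation and a batch schedule with*
$$\text{channel time }O(M^2\log n)\,C\quad\text{and length }O(M^2\log^8n)\,T.$$
*Consequently, the minimum delay can be approximated within $O(M^2\log^8n)$.*

Repetition makes the failure probability exponentially small.

### E. Arbitrary Nodes around an Access Point

In an *access-point network*, $D(i,i')=a_i+a_{i'}$ for $i\ne i'$, where $1/a_i$ is the link rate of node $i$. There may be a distinguished end device $0$, with arbitrary computing times, to which some computations are tied. All other computing times are $p_v(i)=w_v/r_i$. Let $\rho$ be the ratio of the largest to the smallest $r_i$ over $i\ne0$.

Such a network can have $N$ classes. However, it can be replaced, at a constant loss, by one with few classes.

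**Theorem 2.** *On access-point networks, Theorem 1 holds with $O(\log n\,\log2\rho)$ in place of $M$. In particular, the minimum delay of any task graph can be approximated within $O(\log^{10}n\,\log^2 2\rho)$, for arbitrary link rates.*

Divisible work can be included. Suppose that the end device is the access point, so $a_0=0$. A *divisible stage* lies between two computations tied to the end device. Its workload $w$ can be split into arbitrary shares, possibly excluding the end device, and a share may be interrupted. Each node $i\ne0$ with a positive share needs one forward and one backward communication. Together these take time $c\,a_i$, regardless of the share, where $c$ depends on the stage.

The problem of [1] is one such stage, with $c=1$ and $a_i$ equal to the sum of the forward and backward delays of node $i$.

**Corollary 1.** *If $a_0=0$, the ratio of Theorem 2 also holds for graphs containing any number of divisible stages, each counted as one computation in $n$.*

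## V. Limits of Approximation

We now ask whether the dependence on the network is necessary. Consider two families of instances, both with $p_v(i)=w_v/r_i$ for all $v$ and $i$:

- (i) the links form a tree of depth two, and there are only two computation rates;
- (ii) the network is an access-point network with unrestricted $\rho$.

**Theorem 3.** *Assume that NP has no randomized quasi-polynomial-time algorithms. There is a constant $c>0$ such that, on either family, no randomized polynomial-time algorithm has ratio $M^c(\log n)^{O(1)}$, or ratio $2^{(\log n)^{1-\varepsilon}}$ for any fixed $\varepsilon>0$. On family (ii), none has ratio $(\log2\rho)^c(\log n)^{O(1)}$.*

Hence the best possible ratio is polynomial in $M$, up to logarithmic factors. The hardness arises because choosing a node for one computation can decide which other computations are forced to run slowly. The hard instances use link rates that span a superpolynomial range. Theorem 2 tolerates such a range at depth one.

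## VI. Conclusion and Future Work

We have given approximation algorithms for DEC with arbitrary task graphs on a shared reciprocal channel. The ratio is polylogarithmic for networks with few node classes, and for one access point with polynomially bounded computation rates. The lower bounds show that neither restriction can simply be dropped.

The guarantees are asymptotic. Their exponents are large, and we have not evaluated the algorithms in simulation. Reducing the exponents is a natural next step. Our results also leave open strongly asymmetric links, recomputation and multicast, and general networks whose link rates are polynomially bounded.

## Appendix

### Proof of Lemma 1

The channel is busy for at least $C(\phi)$ under any policy with allocation $\phi$. Its computation schedule remains valid if communications become instantaneous. This proves the first claim. For the second, run the batches in order, and after each batch send its outgoing communications one by one. ∎

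### Proof of Lemma 2

Counting pairs at distance at most $R$ gives $N_km_{kl}(R)=N_lm_{lk}(R)$. After the jump, a node of class $l$ therefore has mass at most
$$m_{lk}(R)\cdot\frac{s}{N_k\,m_{kl}(R)}=\frac{s}{N_l}.$$

For (b), take $i\in\mathcal N_l$ and $i'\in\mathcal N_k$ at distance $\delta(l,k)$. Put mass $1/N_k$ on each node of $B(i',R)\cap\mathcal N_k$, and make a $\delta(k,l')$-jump to class $l'$. The total mass is $m_{kk}(R)/N_k$. It now lies within distance $R+\delta(l,k)+\delta(k,l')$ of $i$, and by (a) each node carries at most $1/N_{l'}$. ∎

### Proof of Proposition 1

Take an allocation $\phi$ and a schedule that achieve $(1,C)$. Let $x_{vk}$ indicate the class of $\phi(v)$, so that $q_v=p_v(\phi(v))$. Put $y(u,v)=D(\phi(u),\phi(v))$. Then (2) holds.

Independently for each $v$, let $\tau_v$ be a uniformly random instant among those at which $v$ is processed. If $q_v=0$, let it be the instant at which $v$ is executed. Put $t_v=\mathbb E\tau_v$ and $d(u,v)=\mathbb E|\tau_u-\tau_v|$.

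For an edge $(u,v)$, the start time of $v$ lies between $\tau_u$ and $\tau_v$. Also, $t_v$ exceeds this start time by at least $q_v/2$. This gives (1).

In (3), a level contributes only if the two classes lie in different groups. It then contributes $2\cdot2^j$, and $2^j<y(u,v)$. The sum is at most $4y(u,v)$.

In (4), a term is positive only if $\phi(v)$ has class $k$ and lies within distance $2^j$ of $\phi(u')$. These nodes are within $2^{j+1}$ of one another, so there are at most $\mu_{kj}$ of them. Fix one such node. For $v\ne u$ on it, Markov's inequality bounds the term by
$$q_v\,[1-d(u,v)/\sigma]^+\le q_v\Pr\big[|\tau_v-\tau_u|\le\sigma\big].$$
The right side is the expected time that the node spends on $v$ during $[\tau_u-\sigma,\tau_u+\sigma]$. These terms therefore sum to at most $2\sigma$. The term $v=u$ is at most $q_u[1-q_u/\sigma]^+\le\sigma$. ∎

### A Moment Bound

**Lemma 3.** *Let $Z=\sum_vp_vX_v$, with weights $p_v\ge0$ and indicator variables $X_v$. For a set $A$ of indices, let $\mathcal E_A$ be the event that $X_v=1$ for all $v\in A$. Suppose that $U>0$ and*
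$$\mathbb E[Z\mid\mathcal E_A]\le(|A|+1)U$$
*whenever $\Pr[\mathcal E_A]>0$, including for $A=\emptyset$. Then $\Pr[Z\ge2sU]\le2^{-s}$ for every integer $s\ge1$.*

*Proof.* Expand the first $s-1$ factors of $Z^s$. Each resulting term conditions on at most $s-1$ indices, so $\mathbb EZ^s\le sU\,\mathbb EZ^{s-1}$. Hence $\mathbb EZ^s\le(sU)^s$, and Markov's inequality applies. ∎

### Proof of Proposition 2

*Classes.* The top group passes because $\theta M\le1$. If a group passes, so does one of its children, since both sides of the test are additive. Thus $k(v)$ is defined, and
$$x_{v,k(v)}\ge\frac1{2M}.\tag{6}$$

If $\delta^*(u,v)=2^j$, the two descents choose different children of one level-$j$ group. Some $S\in\mathcal S_{j-1}$ then passes for exactly one of $u$ and $v$. For a given $S$, this has probability at most $2M|x_u(S)-x_v(S)|$. By (3), $\mathbb E\delta^*(u,v)\le16M\,y(u,v)$. With (F1), we obtain
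$$\mathbb E\,\eta(u,v)=O(M\log n)\,y(u,v).$$

The classes occurring in a level-$j$ piece lie in one level-$j$ group. Their mutual $\delta$-distances are thus at most $(M-1)2^j$, and all jumps are well defined. A level-$j_0$ piece has a single class, so $\phi(v)\in\mathcal N_{k(v)}$.

*Channel time.* Let $j$ be the least level at which $u$ and $v$ share a piece. If $j=j_0$, then $\phi(u)=\phi(v)$. Otherwise $\eta(u,v)>2^{j-1}$. Both nodes are within $\sum_{j'\le j}2M2^{j'}\le4M2^j$ of the anchor of that piece. Hence
$$D(\phi(u),\phi(v))\le16M\,\eta(u,v).$$
By (2), $\mathbb E\,C(\phi)=O(M^2\log n)\,C$. Markov's inequality gives the claimed bound with failure probability at most $1/8$.

*Work in a piece.* From now on, fix $\theta$, $\tilde y$ and the classes $k(P)$, so that only the jumps are random. Fix $i\in\mathcal N_k$, $u\in V$ and $\lambda\in\Lambda$. Put
$$W'=\{v\in W(u,\lambda):k(v)=k\}.$$
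For a level-$j$ piece $P$, apply (4) with any $u'\in P$. The $y$-diameter of $P$ is at most $2^j/(8M)$. By (6), the bracket for each $v\in P\cap W'$ is at least
$$\frac1{2M}-\frac1{8M}-\frac{2\lambda}{16M\lambda}=\frac1{4M}.$$
Therefore
$$\sum_{v\in P\cap W'}p_{vk}\le192M^2\lambda\,\mu_{kj}.\tag{7}$$

*Hitting probabilities.* Let $v\in W'$ lie in a piece $P$ of level $j>j_0$, and in its child $P'$. Condition on the anchors of all pieces other than $P'$ and its descendants. We have
$$2M2^j\ge2^{j+1}+\delta(k(P),k)+\delta(k,k(P')).$$
By Lemma 2(b), the anchor of $P'$ has all point masses at most $(N_k/\mu_{kj})/N_{k(P')}$. Applying Lemma 2(a) to each later jump shows that the conditional probability of $\phi(v)=i$ is at most $1/\mu_{kj}$.

*Concentration.* For $v\in W'$, let $X_v$ indicate that $\phi(v)=i$, and put $Z=\sum_{v\in W'}p_{vk}X_v$. This is the left side of (5).

Given $A\subseteq W'$, let $j(v)$ be the least level at which $v$ shares a piece with a member of $A$. If $A$ is empty, put $j(v)=j_1$. Then
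$$\Pr[X_v=1\mid\mathcal E_A]\le1/\mu_{k,j(v)}.$$
This is trivial for $j(v)=j_0$. Otherwise the child containing $v$ misses $A$, so $\mathcal E_A$ is determined by the anchors on which we conditioned above.

Divide the levels into at most $L+1$ bands according to $\lfloor\log_2\mu_{kj}\rfloor$. Let $j$ be the highest level of a band. The computations with $j(v)$ in this band lie in at most $|A|+1$ pieces of level $j$. Each of them has conditional probability at most $2/\mu_{kj}$. By (7),
$$\mathbb E[Z\mid\mathcal E_A]\le(|A|+1)\cdot384M^2(L+1)\lambda.$$
There are at most $n^2(L+1)$ triples $(i,u,\lambda)$. Lemma 3 with a suitable $s=O(L)$ and a union bound give (5), with failure probability at most $1/8$. ∎

### Proof of Proposition 3

*Precedence.* Consider the contribution of one partition to $Hf$. If $u$ and $v$ share a cluster, their contributions differ by at most $d(u,v)$. Otherwise both contributions lie in $[0,d(u,v)]$. Thus $|f(u)-f(v)|\le d(u,v)$. Also $0\le f\le1$, so $0\le g\le7$.

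For an edge $(u,v)$, constraint (1) gives
$$g(v)-g(u)\ge4(t_v-t_u)+\frac1n\ge2q_v+\frac1n\ge\lambda_v.$$
Hence $b_v>g(v)-\lambda_v\ge g(u)\ge b_u$, and we have a batch schedule.

*Hitting probabilities.* Except with probability $n(L+1)2^{-J}\le1/8$, every $v$ is padded in some partition at every scale $\Delta\in\Lambda$. Fix partitions with this property.

Fix a node $i$, a scale $\lambda\in\Lambda$ and a multiple $b\in[0,7]$ of $\lambda$. Put
$$W'=\{v:\phi(v)=i,\ \lambda_v=\lambda\}.$$
Let $X_v$ indicate that $g(v)\in[b,b+\lambda)$, and put $Z=\sum_{v\in W'}p_v(i)X_v$.

Let $A\subseteq W'$ and $\Delta\in\Lambda$, and suppose that $d(v,A)>\Delta$. A cluster $F$ that pads $v$ at scale $\Delta$ misses $A$, so $\xi_F$ does not affect $\mathcal E_A$. Its coefficient in $g(v)$ is at least $\Delta/(\beta H)$. Conditioning on all the other $\xi$ gives
$$\Pr[X_v=1\mid\mathcal E_A]\le\frac{\beta H\lambda}{\Delta}+2^{-L}\le\frac{\alpha\lambda}{\Delta},\qquad\text{where }\alpha=2\beta H=O(L^3).\tag{8}$$

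*Concentration.* By (5), for every $\Delta\in\Lambda$ with $\Delta\ge\lambda$, the members of $W'$ within distance $\Delta$ of a given computation have total weight at most $\gamma\Delta$. In particular, $W'$ has weight at most $\gamma$. So (8) with $\Delta=1$ gives $\mathbb EZ\le\alpha\gamma\lambda$.

Now let $A$ be nonempty. The members with $d(v,A)\le\lambda$ have weight at most $|A|\gamma\lambda$. Each other member has $d(v,A)\in(\Delta,2\Delta]$ for one of at most $L$ scales $\Delta\in[\lambda,\frac12]$. Each such shell has weight at most $2|A|\gamma\Delta$. By (8), it contributes at most $2|A|\alpha\gamma\lambda$ to the conditional mean. In all cases,
$$\mathbb E[Z\mid\mathcal E_A]\le(|A|+1)\cdot3\alpha L\gamma\lambda.$$

There are $O(n^2L)$ triples $(i,\lambda,b)$. By Lemma 3, with failure probability at most $1/8$, all of them have $Z\le\Gamma\lambda$, where $\Gamma=O(\gamma L^5)$.

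The batch with value $b$ then takes time at most the sum of $\Gamma\lambda$ over the scales $\lambda$ of which $b$ is a multiple. Each scale has at most $8/\lambda$ multiples in $[0,7]$. The total length is at most $8(L+1)\Gamma=O(\gamma L^6)$. ∎

### Proof of Theorem 1

The first statement follows from Propositions 1–3.

For the second, let $\Theta^*$ be the least $\Theta$ such that $(\Theta,\Theta)$ is achievable. By Lemma 1, it is at most the optimal delay. If positive, it lies between the least positive value and the sum of the finite values among the numbers $p_v(i)$ and $c_eD(i,i')$.

Try $T=C$ equal to each power of two in a range covering these bounds, skipping infeasible programs. Keep the output that minimizes length plus channel time. One trial has $\Theta^*\le T\le2\Theta^*$, and Lemma 1 turns the kept output into the required policy. Extending the range downward by the approximation factor also handles $\Theta^*=0$, because an output below the least positive value is zero. ∎

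### Proof of Theorem 2

Round the rates of the nodes $i\ne0$ up to powers of two. Among nodes with the same rounded rate, sort by increasing $a_i$, and form consecutive blocks of sizes $1,2,4,\dots$. The last block may be incomplete. Lower each $a_i$ to the minimum in its block.

The blocks, together with $\{0\}$, form a regular partition of the new network into $O(\log n\,\log2\rho)$ classes. No delay has increased, so achievable pairs remain achievable. Apply Theorem 1 to the new network.

To return to the real network, keep node $0$ and the first block of each rate in place. Map every other block at most two-to-one into the preceding block of that rate. The real link delay of an image is at most the lowered link delay of its preimage, so channel time does not increase. Each real node receives the work of at most three nodes, and runs at least half as fast as they do. Each batch therefore takes at most six times as long. ∎

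### Proof of Corollary 1

Replace a stage between $u$ and $v$ by computations $v_1,\dots,v_N$ of workload $w/N$ and helpers $u_1,\dots,u_N$ of workload zero. If the end device is excluded from the stage, give the $v_j$ infinite computing time there. Add the path $u\to u_1\to\dots\to u_N$ and the edges $u_j\to v_j$, all with workload $c$. Add the edges $v_j\to v$ with workload zero.

Consider a policy of delay $\Theta$ with shares $w_i$. Since $\sum_i\lfloor2Nw_i/w\rfloor\ge N$, we can give each node at most $\lfloor2Nw_i/w\rfloor$ consecutive computations $v_j$, together with their helpers. Each share at most doubles. Each node $i\ne0$ that is used is an endpoint of at most two cut edges of workload $c$. Thus $(2\Theta,2\Theta)$ is achievable in the new instance.

Conversely, take any allocation and batch schedule of the new instance. The edges of workload $c$ form a tree containing $u$, which is on node $0$. Every node $i\ne0$ holding some $v_j$ is therefore an endpoint of a cut edge of this tree. The channel time of the tree is at least the sum of $c\,a_i$ over these nodes.

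This pays for their forward communications, sent after the batch of $u$, and their backward communications, sent before the batch of $v$. The new instance has $O(n^2)$ computations, so Theorem 2 gives the claim. ∎

### Proof of Theorem 3

We use the PCP theorem [20] and parallel repetition [21] in their label cover form. There is a constant $\kappa\in(0,1]$ with the following property. For every $h\ge1$, a 3SAT formula of size $\nu$ reduces in time $\nu^{O(h)}$ to a system of constraints, each on two distinct variables, such that:

- each constraint permits $K=7^h$ pairs of labels, and each variable has at most $K$ labels;
- if the formula is satisfiable, some labeling satisfies all constraints;
- otherwise, no labeling satisfies more than a fraction $2^{-\kappa h}$ of them.

*Task graph.* For each constraint, create a *selector* computation. For each permitted pair $j\in\{1,\dots,K\}$ of the constraint and each of its two variables, create a *probe* of index $j$. The probe belongs to that variable and carries its label in pair $j$.

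A probe consists of an entry, $K^2$ parallel computations and an exit. Internal edges go from the entry to each parallel computation, and from each of these to the exit. Entries and exits have workload zero. An edge leads from the selector to the entry.

Number the labels of each variable. Add an edge of workload zero from the exit of each probe to the entry of every probe of the same variable with a larger label. Put $Q=\max\{K,3|E|\}$.

We specify the two networks below and verify two properties.

- **(P1)** In any policy of delay less than $K$, each constraint has an index $k$ whose two probes both take time at least $1$ from entry to exit.
- **(P2)** For any choice of one index per constraint, there is an allocation with channel time at most $1$ and the following loads. Each node has at most $1$ unit of selector time, at most $2$ units from chosen probes, and at most $4/K$ units from other probes.

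*Family (i).* For each constraint and each $k\le K$, attach a cell to the root by a link of delay $Q^{-2k}$. The cell is a switch with one node of rate $K$ and $2K^3$ nodes of rate $1$, each attached by a link of delay $Q^{2k-4K-2}$. Also attach $K^2$ nodes of rate $1$ per probe directly to the root, by links of delay $Q^{-4K-2}$. This network has a regular partition with $2K+1$ classes.

Selectors have workload $K$, and parallel computations have workload $1/K$. For a probe of index $j$, the selector edge has workload $Q^{2j+1}$, and the internal edges have workload $Q^{4K+3-2j}$.

If the delay is less than $K$, a selector must be on the fast node of some cell, say of type $k$. Sending a selector edge of index $k$ out of this cell takes time at least $Q$. So does sending an internal edge of index $k$ from any node of the cell. Each of the two probes of index $k$ therefore runs on a single node, which proves (P1).

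For (P2), let $k$ be the chosen index. Put the selector and the chosen probes on the fast node of the constraint's own type-$k$ cell. Give each probe of index $j>k$ its own $K^2$ slow nodes in that cell. Give each probe of index $j<k$ its own $K^2$ nodes at the root. Every edge then takes time at most $3/Q$, and every slow node has load at most $1/K$.

*Family (ii).* For $k=1,\dots,K+1$, take nodes of type $k$ with rate $K^{-k}$ and link delay $Q^{-2k}$. Take $|V|$ nodes of each type. There are $K+1$ classes, and $\rho=K^K$.

Selectors have workload $K^{-K}$. In a probe of index $j$, the parallel computations have workload $K^{-j-2}$. Its selector edge and internal edges have workload $Q^{2j+1}$.

If the delay is less than $K$, a selector is on a node of some type $k\le K$. Sending an edge of an index-$k$ probe from that node takes time at least $Q$. Both such probes stay on the node, and each takes time at least $1$. This proves (P1).

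For (P2), put the selector and all its probes of index $j\ge k$ on a private node of type $k$. Those with $j>k$ take total time $2\sum_{j>k}K^{k-j}\le4/K$. Spread each probe of index $j<k$ over $K^2$ private nodes of type $j+1$, each of which has load $1/K$. Every edge takes time at most $2/Q$.

*Completeness.* Given a satisfying labeling, choose the corresponding indices in (P2). Run the computations in four phases:

1. Run the selectors.
2. In at most $K$ steps, ordered by label, run the probes whose label is below the label assigned to their variable.
3. Run the probes that carry the assigned labels. These include all chosen probes.
4. In at most $K$ steps, ordered by label, run the remaining probes.

Each probe step consists of three batches: entries, parallel computations and exits. The total length is at most $1+4+3+4=12$. By Lemma 1, the delay is at most $13$.

*Soundness.* Suppose that the formula is unsatisfiable and that a policy has delay $\Theta<K$. Give each variable the list of labels carried by its probes that take time at least $1$. Probes of one variable with different labels run one after another, so each list has at most $\Theta$ labels.

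By (P1), every constraint has a permitted pair in its two lists. Choosing labels uniformly from the lists satisfies an expected fraction at least $\Theta^{-2}$ of the constraints. Hence $\Theta\ge2^{\kappa h/2}$. The same bound is immediate if $\Theta\ge K$.

*Parameters.* The gap is $2^{\kappa h/2}/13=K^{\Omega(1)}$. We have $M\le2K+1$ and $n=\nu^{O(h)}$, and in family (ii) we have $\log\rho=K\log K$. All numbers have bit length polynomial in $n$.

Take $h=\lceil(\log\nu)^{1/\varepsilon}\rceil$. The reduction takes quasi-polynomial time, and $h=\Omega((\log n)^{1/(1+\varepsilon)})$. Since $1/(1+\varepsilon)>1-\varepsilon$, the gap exceeds $2^{(\log n)^{1-\varepsilon}}$ for large $\nu$. Also, $K$ exceeds every fixed power of $\log n$. For a small enough absolute constant $c$, the gap therefore exceeds the other two ratios as well. ∎
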